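# Nested Entropic Value-at-Risk with Jumps: The Continuous Time Limit and Its Order of Convergence

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper identifies the continuous time limit of the nested Entropic Value-at-Risk and quantifies how fast it is approached. The limit exists in every filtration satisfying the usual conditions, for every loss with all exponential moments. For controlled jump diffusions with Lipschitz data, bounded and possibly degenerate volatility, and bounded jumps of finite intensity, the limiting value is a viscosity solution of a nonlocal Hamilton–Jacobi–Bellman equation.

If the data are also 1/2-Hölder continuous in time, the problems nested on a mesh $h$ converge with order $\sqrt h$ without jumps and with order $1/\log(1/h)$ with jumps. Neither order can be improved uniformly in this class. A recursion which admits only one jump per period restores the order $\sqrt h$.

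**Keywords:** Risk measures, Optimal control, Jump diffusions, Relative entropy

**Classification:** 93E20, 91G70, 49L25

## 1 Introduction

This paper studies risk-averse control problems in which risk is reassessed at the end of every period, and the periods become short. Pichler and Schlotter (2020) nest the Entropic Value-at-Risk of Ahmadi-Javid (2012) with the level $\beta(t)\Delta t$ on a period of length $\Delta t$. Their Theorem 35 states that the limiting value is a viscosity solution of a Hamilton–Jacobi–Bellman equation with the risk term $\sqrt{2\beta}\,|\sigma\,\partial_xV|$. Their state is a scalar diffusion, and they give no error bound. Their Assumption 22 requires $s\mapsto\sigma(s,X_s)$ to have a deterministic Hölder constant, which excludes a volatility such as $2+\sin x$.

We drop this assumption and treat jump diffusions in any dimension. We keep $\sigma$ bounded, and we require Lipschitz data, a modulus of continuity in time, and bounded jumps with a finite intensity measure $\Lambda$. The risk term is then governed by the driver

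$$g_\beta(z,w)=\inf_{\lambda>0}\Big\{\lambda\beta+\frac{|z|^2}{2\lambda}+\lambda\int\big(e^{w/\lambda}-1\big)\,\mathrm d\Lambda\Big\},\tag{1}$$

where $z$ is the exposure to the Brownian motion and $w$ the exposure to jumps. Both compete for the same budget $\beta$.

Jumps change the speed of convergence drastically. Within a period of length $h$, an entropy budget of order $h$ raises the probability of two jumps from order $h^2$ to order $h/\log(1/h)$. We prove that the resulting error of order $1/\log(1/h)$ does occur, even for an uncontrolled Poisson process. For data that are 1/2-Hölder in time, all other errors are of order $\sqrt h$.

Entropy balls for single periods appear in Epstein and Schneider (2003), and bounds on the drift in continuous time in Chen and Epstein (2002). Stadje (2010) obtains $g$-expectations as limits of rescaled risk measures on random walks, and Madan et al. (2017) treat spectral risk measures under Lévy noise. For limits of transport-based risk measures we refer to Nendel et al. (2025) and Fuhrmann et al. (2026).

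The closest error bounds concern piecewise constant controls for a criterion already given in continuous time. Krylov (1999) and Jakobsen et al. (2019) obtain the orders 1/6 and 1/4 in the risk-neutral case. Ruszczyński and Yao (2015) state the order 1/6 for coherent $g$-expectations, and Dumitrescu et al. (2018) prove convergence with jumps, without a rate. None of these results covers the error caused by nesting.

Our proofs use several known ideas: the shaking of coefficients of Krylov (1999), the extremal shift of Krasovskii and Subbotin (1988), and rounding by Carathéodory's theorem in the manner of the Shapley–Folkman lemma (cf. Sandberg (2009) for differential inclusions).

**Outline of the paper.** Section 2 fixes the notation, and Section 3 establishes the limit in a general filtration. Section 4 introduces jump diffusions and their risk generator. Section 5 contains the error bounds and the Hamilton–Jacobi–Bellman equation. Section 6 shows that the orders are optimal. The appendix holds the longest proof.

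## 2 Notation and preliminaries

The filtered probability space $(\Omega,\mathcal F,(\mathcal F_t),P)$ satisfies the usual conditions, and $\mathcal F_0$ is trivial. The space $E$ consists of the $\mathcal F_T$-measurable $Y$ with $\mathbb E\,e^{a|Y|}<\infty$ for all $a>0$. Vectors and matrices carry the Euclidean norm.

### 2.1 Relative entropy

We write $H(Q|P)$ for the relative entropy. The entropy inequality

$$\mathbb E_QY\le\lambda H(Q|P)+\lambda\log\mathbb E\,e^{Y/\lambda},\qquad\lambda>0,\tag{2}$$

will also be used conditionally. We need three further classical facts.

- **Talagrand (1996).** Let $\gamma$ be the standard normal law on $\mathbb R^m$. For every law $\nu$ there is a coupling $\zeta\sim\nu$, $\xi\sim\gamma$ with $\mathbb E|\zeta-\xi|^2\le2H(\nu|\gamma)$.
- **Föllmer (1985).** Let $Q$ have finite entropy with respect to the Wiener measure $P$. Then $W=B+\int\theta\,\mathrm ds$ with a $Q$-Brownian motion $B$ and an adapted drift $\theta$, and $\mathbb E_Q\int|\theta|^2\mathrm ds=2H(Q|P)$.
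- **Pisier (1986).** If $q\colon\mathbb R^d\to\mathbb R^m$ is Lipschitz and $G$ is Gaussian with covariance $0<R\le r^2I$, then $\mathbb E|q(G)-\mathbb Eq(G)|\le\frac\pi2r\,\mathbb E|Dq(G)|$.

### 2.2 Nested risk measures

Let $\beta\colon[0,T]\to[0,\infty)$ be a Riemann integrable risk rate. For a partition $\mathcal P=\{0=t_0<\dots<t_n=T\}$ we set $\Delta_i:=t_{i+1}-t_i$, $h:=\max_i\Delta_i$ and $\beta_i:=\sup_{[t_i,t_{i+1}]}\beta$.

**Definition 1** (Nested Entropic Value-at-Risk)**.** For $Y\in E$ let $Y_n:=Y$ and

$$Y_i:=\operatorname{ess\,sup}\big\{\mathbb E[ZY_{i+1}|\mathcal F_{t_i}]:Z\ge0,\ \mathbb E[Z|\mathcal F_{t_i}]=1,\ \mathbb E[Z\log Z|\mathcal F_{t_i}]\le\beta_i\Delta_i\big\},$$

where $Z$ is $\mathcal F_{t_{i+1}}$-measurable. Then $\mathrm{nEV@R}^{\mathcal P}(Y):=Y_0$.

For $Q\ll P$ with density process $(Z_t)$ put $H_{s,t}(Q):=\mathbb E_Q[\log(Z_t/Z_s)\,|\,\mathcal F_s]$. Let $\mathcal Q^{\mathcal P}$ be the set of all $Q$ with $H_{t_i,t_{i+1}}(Q)\le\beta_i\Delta_i$, $Q$-almost surely, for every $i$. By the chain rule, $H(Q|P)\le T\sup\beta$ on this set.

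**Lemma 2.** *For $Y\in E$ we have $\mathrm{nEV@R}^{\mathcal P}(Y)=\sup_{Q\in\mathcal Q^{\mathcal P}}\mathbb E_QY$.*

*Proof.* By (2), $\mathbb E\,e^{a|Y_i|}\le e^{\beta_i\Delta_i}\mathbb E\,e^{a|Y_{i+1}|}$, so every $Y_i$ belongs to $E$. Under $Q\in\mathcal Q^{\mathcal P}$ the sequence $(Y_i)$ is a supermartingale, which gives "$\ge$". The feasible densities of period $i$ are stable under countable $\mathcal F_{t_i}$-measurable pasting. Hence one of them is $\varepsilon$-optimal almost surely. The product of these densities defines $Q\in\mathcal Q^{\mathcal P}$ with $\mathbb E_QY\ge Y_0-n\varepsilon$. □

## 3 Nested risk in continuous time

Lemma 2 constrains the entropy on the periods of one partition. The limit constrains it on all intervals. Define

$$\mathcal Q:=\Big\{Q\ll P:H_{s,t}(Q)\le\int_s^t\beta(r)\,\mathrm dr\text{ for all }s<t\Big\},\qquad\mathrm{nEV@R}(Y):=\sup_{Q\in\mathcal Q}\mathbb E_QY.$$

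**Theorem 3** (The limit in a general filtration)**.** *For every $Y\in E$ we have $\mathrm{nEV@R}^{\mathcal P}(Y)\ge\mathrm{nEV@R}(Y)$, and $\mathrm{nEV@R}^{\mathcal P}(Y)\to\mathrm{nEV@R}(Y)$ as $h\to0$.*

*Proof.* The inequality holds because $\mathcal Q\subset\mathcal Q^{\mathcal P}$. Take partitions $\mathcal P_k$ with vanishing mesh and $1/k$-optimal measures $Q_k\in\mathcal Q^{\mathcal P_k}$ with density processes $Z^k$. The entropies are bounded, so every subsequence of $(Z^k_T)$ has a further subsequence that converges weakly in $L^1$ to the density of some $Q$. By (2),

$$\mathbb E_{Q_k}|Y|\mathbb 1_{|Y|>M}\le\lambda T\sup\beta+\lambda\log\mathbb E\exp\big(|Y|\mathbb 1_{|Y|>M}/\lambda\big).$$

This is uniformly small if we first choose $\lambda$ small and then $M$ large. Hence $\mathbb E_{Q_k}Y\to\mathbb E_QY$, and it remains to show that $Q\in\mathcal Q$.

Fix $s<r<t$ and $A\in\mathcal F_s$. For large $k$, the interval $[r,t]$ is covered by periods of $\mathcal P_k$ that begin after $s$. Conditional entropies are nonnegative and additive, so

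$$\mathbb E\,\mathbb 1_A\Big(Z^k_t\log\frac{Z^k_t}{Z^k_r}-Z^k_t+Z^k_r\Big)\le Q_k(A)\Big(\int_s^t\beta+o(1)\Big).$$

The integrand is a nonnegative, convex and lower semicontinuous function of $(Z^k_t,Z^k_r)$. The left side is therefore weakly lower semicontinuous in $Z_T^k$, and the inequality passes to $Q$. Letting $r\downarrow s$, right continuity and Fatou's lemma give $\mathbb E_Q[\mathbb 1_AH_{s,t}(Q)]\le Q(A)\int_s^t\beta$. □

In particular, $\mathrm{nEV@R}$ agrees with the infimum over step functions above $\beta$ in Pichler and Schlotter (2020, Definition 13).

## 4 Jump diffusions and the risk generator

From now on the filtration is generated by an $m$-dimensional Brownian motion $W$ and an independent Poisson random measure $N$. The latter has intensity $\Lambda(\mathrm de)\,\mathrm ds$, with marks $e$ in a standard Borel space $\Gamma$. A control $u$ is a predictable process with values in a compact metric space $U$. The state in $\mathbb R^d$ and the cost are

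$$\mathrm dX_s=b(s,X_s,u_s)\,\mathrm ds+\sigma(s,X_s,u_s)\,\mathrm dW_s+\int_\Gamma j(s,X_{s-},u_s,e)\,N(\mathrm ds,\mathrm de),\qquad X_0=x,$$

$$J^u:=\int_0^Tc(s,X_s,u_s)\,\mathrm ds+\Psi(X_T).$$

**Assumption 4.** *The data are Borel measurable and continuous in $u$, uniformly in $e$. There are a constant $K$ and a continuous increasing function $\varpi$ such that $\varpi^2$ is concave, $\varpi(0)=0$, $\varpi(t)\ge\sqrt t$, and:*

1. *$|b(t,0,u)|$, $|c(t,0,u)|$, $|\sigma|$, $|j|$, $\sqrt\beta$, $\Lambda(\Gamma)$ and $\varpi(T)$ are at most $K$;*
2. *$b,\sigma,j,c,\Psi$ are $K$-Lipschitz in $x$;*
3. *between times $s$ and $t$, the functions $\sigma,j,\sqrt\beta$ change by at most $K\varpi(|t-s|)$, and $b,c$ by at most $K(1+|x|)\varpi(|t-s|)$.*

This assumption is in force in Sections 4 and 5 and in the appendix. The main case is $\varpi(t)=\sqrt t$. Constants $C$ depend only on $K,T,d,m$. We write $\delta:=\varpi(h)$, so that $h\le\delta^2$ and $\varpi(t)^2\le\delta^2(1+t/h)$.

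Gronwall's lemma gives

$$\sup_s|X_s|\le C\Big(1+|x|+\sup_s\Big|\int_0^s\sigma\,\mathrm dW\Big|+N([0,T]\times\Gamma)\Big).$$

Hence $J^u\in E$, and by (2)

$$\mathbb E_Q\sup_s|X_s|\le C(1+|x|)\qquad\text{for }Q\in\mathcal Q^{\mathcal P}.\tag{3}$$

### 4.1 The driver

For $\theta\in\mathbb R^m$ and $\eta\colon\Gamma\to[0,\infty)$ put

$$I(\theta,\eta):=\tfrac12|\theta|^2+\int(\eta\log\eta-\eta+1)\,\mathrm d\Lambda,\qquad\Theta_\beta:=\{I\le\beta\}.$$

For $z\in\mathbb R^m$ and bounded $w\colon\Gamma\to\mathbb R$ let $\|z,w\|:=|z|+\sup|w|$.

**Lemma 5.** *Let $\beta,\beta'\in[0,K^2]$. Then $|\theta|+\int\eta\,\mathrm d\Lambda\le C$ on $\Theta_\beta$, and the driver (1) satisfies*

$$g_\beta(z,w)=\max_{(\theta,\eta)\in\Theta_\beta}\Big\{\theta\cdot z+\int w\eta\,\mathrm d\Lambda\Big\}$$

*with a measurable maximizer. Moreover,*

$$|g_\beta(z,w)-g_{\beta'}(z,w)|\le C\,\big|\sqrt\beta-\sqrt{\beta'}\big|\,\|z,w\|.\tag{4}$$

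*Proof.* Young's inequality gives $\theta\cdot z\le\lambda|\theta|^2/2+|z|^2/(2\lambda)$ and $w\eta\le\lambda(\eta\log\eta-\eta+1)+\lambda(e^{w/\lambda}-1)$. This proves "$\ge$" and, with $w=\lambda=1$, the bound on $\Theta_\beta$.

Equality holds at $(\theta,\eta)=(z/\lambda,e^{w/\lambda})$. The value of $I$ at this point is continuous and nonincreasing in $\lambda$, and it vanishes as $\lambda\to\infty$. If it equals $\beta>0$ for some $\lambda$, we have found the maximizer. If it stays below $\beta$, then $z=0$ and $w\le0$ almost everywhere, and we take $(0,\mathbb 1_{w=0})$ and let $\lambda\to0$. For $\beta=0$ we take $(0,1)$ and let $\lambda\to\infty$. These choices are measurable.

The function $G(\beta):=g_\beta(z,w)-\int w\,\mathrm d\Lambda$ is concave and nondecreasing with $G(0)=0$. The choice $\lambda=\|z,w\|/\sqrt\beta$ gives $G(\beta)\le C\sqrt\beta\,\|z,w\|$. For $\beta<\beta'$, concavity yields $G(\beta')-G(\beta)\le(1-\beta/\beta')G(\beta')$, and (4) follows. □

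We write $g(t,z,w):=g_{\beta(t)}(z,w)$ and $\Theta(t):=\Theta_{\beta(t)}$. By Lemma 5, $g$ is $C$-Lipschitz in $(z,w)$.

Let $(\theta_s,\eta_s)\in\Theta(s)$ be predictable. Girsanov's theorem (Jacod and Shiryaev (2003, Chapter III)) provides $Q\ll P$ under which $W$ has drift $\theta$ and $N$ has intensity $\eta\Lambda$. This measure belongs to $\mathcal Q$, because $H_{s,t}(Q)=\mathbb E_Q[\int_s^tI(\theta_r,\eta_r)\,\mathrm dr\,|\,\mathcal F_s]$.

Conversely, let a law $Q$ of the noise on $(s,t]$ have entropy at most $\beta\cdot(t-s)$, for a number $\beta\ge0$. Then (2) and (1) give

$$\mathbb E_Q\Big[z\cdot(W_t-W_s)+\int_s^t\!\!\int w\,\mathrm dN\Big]\le(t-s)\,g_\beta(z,w).\tag{5}$$

**Definition 6** (Risk generator)**.** For $\varphi\in C^{1,2}$ with bounded derivatives set

$$\mathcal R^u\varphi:=\partial_t\varphi+b\cdot D\varphi+\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2\varphi)+g\big(t,\sigma^\top D\varphi,\ \varphi(t,x+j(\cdot))-\varphi(t,x)\big),$$

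with the coefficients evaluated at $(t,x,u)$.

For $\Lambda=0$ the last term is $\sqrt{2\beta(t)}\,|\sigma^\top D\varphi|$, the term of Pichler and Schlotter (2020).

### 4.2 A single period

Fix $i$ and write $\Delta=\Delta_i$. Consider the pair consisting of $(W_{t_{i+1}}-W_{t_i})/\sqrt\Delta$ and the mark of the first jump in $(t_i,t_{i+1}]$, with the mark $\varnothing$ if there is no jump. Let $\mathcal N_i$ be the set of laws whose entropy relative to the law of this pair is at most $\beta_i\Delta$. For $\nu\in\mathcal N_i$ we write $(\zeta,e)\sim\nu$. Functions of the mark vanish at $\varnothing$.

**Lemma 7.**

*(i) For $\nu\in\mathcal N_i$ there is a coupling with $\xi\sim\gamma$ such that $\mathbb E|\zeta-\xi|^2\le C\Delta$. Moreover $|\mathbb E\zeta|\le C\sqrt\Delta$ and $\mathbb E\,\mathbb 1_{e\ne\varnothing}(1+|\zeta|)\le C\Delta$.*

*(ii) We have $\big|\sup_{\nu\in\mathcal N_i}\mathbb E[\sqrt\Delta\,z\cdot\zeta+w(e)]-\Delta\,g(t_i,z,w)\big|\le C\Delta\delta\,\|z,w\|$.*

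*(iii) Let $\varphi$ be $L$-Lipschitz. With coefficients at $(t_i,x,u)$, put $X':=x+\Delta b+\sqrt\Delta\,\sigma\zeta$ and $w(e):=\varphi(x+j(e))-\varphi(x)$. Then*

$$\big|\mathbb E\varphi(X'+j(e))-\mathbb E\varphi(X')-\mathbb Ew(e)\big|\le CL(1+|x|)\Delta\delta.$$

*Proof.* The first two bounds in (i) follow from Talagrand's inequality. The third is (2) with $\lambda=1$, as the two components are independent under the reference law.

For (ii), the reference law of the mark on $\Gamma$ is $\Delta'\Lambda$ with $\Delta-C\Delta^2\le\Delta'\le\Delta$. We use (2), $\log(1+a)\le a$ and $\lambda(e^{w/\lambda}-1)\ge w$. They bound the supremum by $\Delta g_{\beta_i}(z,w)+C\Delta^2\sup|w|$. Conversely, the Girsanov measure of a constant maximizer in $\Theta_{\beta_i}$ induces an element of $\mathcal N_i$, since entropy decreases under measurable maps. Its value is at least $\Delta g_{\beta_i}(z,w)-C\Delta^2\sup|w|$. Now apply (4).

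The left side in (iii) is at most $2L\,\mathbb E\,\mathbb 1_{e\ne\varnothing}|X'-x|$, so (i) applies. □

## 5 The risk-averse control problem

The preceding sections provide the criterion and its behavior over one period. We now compare the values

$$V(0,x):=\inf_u\mathrm{nEV@R}(J^u),\qquad V^{\mathcal P}(x):=\inf_u\mathrm{nEV@R}^{\mathcal P}(J^u).$$

The multistage value $\widehat V^{\mathcal P}(x)$ is defined like $V^{\mathcal P}(x)$, but only with controls that are constant on each $(t_i,t_{i+1}]$. The value $V(t,x)$ is obtained by starting the state and the noise at time $t$.

### 5.1 Dynamic programming with one jump per period

Set $v_n:=\Psi$ and

$$v_i(x):=\min_{u\in U}\Big\{\Delta_ic+\sup_{\nu\in\mathcal N_i}\mathbb E\,v_{i+1}\big(x+\Delta_ib+\sqrt{\Delta_i}\,\sigma\zeta+j(e)\big)\Big\},\tag{6}$$

with coefficients at $(t_i,x,u)$. The supremum is the Entropic Value-at-Risk of an Euler step that discards all jumps after the first.

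**Lemma 8.** *The functions $v_i$ are $L$-Lipschitz with $L\le C$, and $|v_i(x)-v_k(x)|\le C(1+|x|)\sqrt{|t_k-t_i|}$.*

*Proof.* Denote the argument of $v_{i+1}$ in (6) by $X^x$. Lemma 7(i) gives $\mathbb E|X^x-X^y|^2\le(1+C\Delta_i)|x-y|^2$ for all $u$ and $\nu$. The Lipschitz constants thus satisfy $L_i\le(1+C\Delta_i)L_{i+1}+K\Delta_i$. The expression in braces is continuous in $(x,u)$, so the minimum is attained.

Let $i<k$ and fix $x_0$. Put $a:=(1+|x_0|)\sqrt{t_k-t_i}$ and $\psi(x):=(a^2+|x-x_0|^2)^{1/2}$. Lemma 7(i) and Jensen's inequality give, in every period $l$,

$$\mathbb E\psi(X^x)\le(1+C\Delta_l)\psi(x)+C\Delta_l(1+|x_0|)^2/a.$$

Further, $|c|\le K(1+|x_0|+\psi)$ and $|v_k-v_k(x_0)|\le L\psi$. Backward induction from $k$ to $i$ yields $|v_i(x)-v_k(x_0)|\le C\psi(x)+Ca$. Take $x=x_0$. □

### 5.2 A feedback control

Let $\check f_i(y):=\min_x\{v_i(x)+|x-y|^2/\delta\}$. This function is $L$-Lipschitz and within $C\delta$ of $v_i$, and every minimizer satisfies $|x-y|\le L\delta$. Choose a Borel minimizer $x_i(y)$, and a Borel minimizer $\hat u_i(y)$ in (6) at the point $x_i(y)$. The control $\hat u$ equals $\hat u_i(X_{t_i})$ on $(t_i,t_{i+1}]$. We write $N_i$ for the number of jumps in this period.

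**Proposition 9.** *Every $Q\in\mathcal Q^{\mathcal P}$ satisfies*

$$\mathbb E_QJ^{\hat u}\le v_0(x)+C(1+|x|)\delta+C\sum_i\mathbb E_Q(N_i-1)_+.$$

*Proof.* We condition on $\mathcal F_{t_i}$. Then $y:=X_{t_i}$ is fixed, and $Q$ is a law of the noise in period $i$ with entropy at most $\beta_i\Delta$. We show that

$$\mathbb E_Q\Big[\int_{t_i}^{t_{i+1}}c\,\mathrm ds+\check f_{i+1}(X_{t_{i+1}})\Big]\le\check f_i(y)+C(1+|y|)\Delta\delta+C\,\mathbb E_Q(N_i-1)_+.\tag{7}$$

The assertion then follows by summation and (3).

Let $\bar x:=x_i(y)$, and let $\bar b,\bar\sigma,\bar c,\bar j$ be the coefficients at $(t_i,\bar x,\hat u_i(y))$. Put

$$p:=2(y-\bar x)/\delta,\qquad z:=\bar\sigma^\top p,\qquad w(e):=v_{i+1}(\bar x+\bar j(e))-v_{i+1}(\bar x).$$

All three are bounded by $C$.

*Step 1: separating the jumps.* Let $X^\circ$ solve the state equation from $y$ with the same control but without jumps. Its coefficients are denoted by $b^\circ,\sigma^\circ,c^\circ$. Define

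$$S:=\Delta^{-1/2}\Big(\sup_s\Big|\int_{t_i}^s\sigma\,\mathrm dW\Big|+\sup_s\Big|\int_{t_i}^s\sigma^\circ\,\mathrm dW\Big|\Big).$$

Under $P$ the process $W$ is a Brownian motion given $N$. As $\sigma$ is bounded, $\mathbb E[e^{S^2/C}\,|\,N]\le C$. Hence (2) gives

$$\mathbb E_QS^2\le C,\qquad\mathbb E_Q\mathbb 1_{N_i\ge1}(1+S)\le C\Delta.\tag{8}$$

Let $\rho:=\Delta(1+|y|)+\sqrt\Delta\,S$. By Gronwall's lemma $|X^\circ_s-y|\le C\rho$, and $X_s-y$ is within $C(\rho+\Delta N_i)$ of the sum of its jumps up to time $s$. The two processes agree before the first jump. If its mark is $e$, this jump is within $C(\rho+\delta)$ of $\bar j(e)$. Later jumps are bounded. Consequently

$$\int c\,\mathrm ds+\check f_{i+1}(X_{t_{i+1}})\le\int c^\circ\mathrm ds+\check f_{i+1}(X^\circ_{t_{i+1}})+\iint w\,\mathrm dN+C\mathbb 1_{N_i\ge1}(\rho+\delta)+C(N_i-1)_+.$$

By (8), the fourth term on the right has expectation at most $C(1+|y|)\Delta\delta$. Using also that $\sigma$ is bounded, we get

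$$\mathbb E_Q\big(|b^\circ_s-\bar b|+|c^\circ_s-\bar c|\big)\le C(1+|y|)\delta,\qquad\mathbb E_Q|\sigma_s^\circ-\bar\sigma|^2\le C(1+|y|)\delta^2.\tag{9}$$

We may therefore replace $\int c^\circ\mathrm ds$ by $\Delta\bar c$, and $X^\circ_{t_{i+1}}$ by $\widetilde X:=y+\Delta\bar b+\int\sigma^\circ\mathrm dW$.

*Step 2: comparison with (6).* Write $\Delta W:=W_{t_{i+1}}-W_{t_i}$. By (5), (4) and Lemma 7(ii) there is $\nu\in\mathcal N_i$ with

$$\mathbb E_Q\Big[z\cdot\Delta W+\iint w\,\mathrm dN\Big]\le\mathbb E\big[\sqrt\Delta\,z\cdot\zeta+w(e)\big]+C\Delta\delta.\tag{10}$$

Föllmer's theorem, applied to the law of $W$ under $Q$, gives $\mathrm dW=\mathrm dB+\theta\,\mathrm ds$ with $\mathbb E_Q\int|\theta|^2\mathrm ds\le C\Delta$. On an extension of the space, we couple $(\zeta,e)$ with $\xi:=(B_{t_{i+1}}-B_{t_i})/\sqrt\Delta$ as in Lemma 7(i).

For $X':=\bar x+\Delta\bar b+\sqrt\Delta\,\bar\sigma\zeta$ we have $\widetilde X-X'=y-\bar x+\Xi$, where

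$$\Xi=\int\sigma^\circ\theta\,\mathrm ds+\int(\sigma^\circ-\bar\sigma)\,\mathrm dB+\sqrt\Delta\,\bar\sigma(\xi-\zeta).$$

By (9) and the Cauchy–Schwarz inequality,

$$\mathbb E|\Xi|^2\le C(1+|y|)\Delta\delta^2,\qquad p\cdot\mathbb E\,\Xi\le z\cdot\mathbb E_Q\Delta W-\sqrt\Delta\,z\cdot\mathbb E\zeta+C(1+|y|)\Delta\delta.$$

Now use $\check f_{i+1}(\widetilde X)\le v_{i+1}(X')+|\widetilde X-X'|^2/\delta$ together with (10). This gives

$$\mathbb E_Q\Big[\check f_{i+1}(\widetilde X)+\iint w\,\mathrm dN\Big]\le\mathbb E\big[v_{i+1}(X')+w(e)\big]+\frac{|y-\bar x|^2}\delta+C(1+|y|)\Delta\delta.$$

By Lemma 7(iii) and (6), the expectation on the right is at most $v_i(\bar x)-\Delta\bar c+C(1+|y|)\Delta\delta$. This proves (7). □

The converse bound has to handle arbitrary controls, which may oscillate within each period.

**Proposition 10.** *For every control $u$ there is $Q\in\mathcal Q$ with $v_0(x)\le\mathbb E_QJ^u+C(1+|x|)\delta$.*

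*Proof.* The proof is given in the appendix. □

### 5.3 Error bounds

**Theorem 11** (Order of convergence)**.** *Under Assumption 4, every partition with mesh $h$ satisfies*

$$0\le V^{\mathcal P}(x)-V(0,x)\le\widehat V^{\mathcal P}(x)-V(0,x)\le C(1+|x|)\,\varpi(h)+\frac{C\,\mathbb 1_{\Lambda\ne0}}{\log(1+1/h)}.\tag{11}$$

*The recursion (6) satisfies, with or without jumps,*

$$|v_i(x)-V(t_i,x)|\le C(1+|x|)\,\varpi(h).\tag{12}$$

*Proof.* Theorem 3 gives the first inequality in (11), and the second is immediate. Proposition 10 gives $v_0(x)\le V(0,x)+C(1+|x|)\delta$. It remains to bound the sum in Proposition 9, which vanishes if $\Lambda=0$.

Let $Q\in\mathcal Q^{\mathcal P}$ and $a:=\log(1+1/h)$. Since $\Delta_ie^a\le T+1$,

$$\mathbb E\,e^{a(N_i-1)_+}\le1+\sum_{k\ge2}\frac{(K\Delta_i)^ke^{a(k-1)}}{k!}\le1+C\Delta_i.$$

The conditional form of (2) with $\lambda=1/a$ yields $\mathbb E_Q(N_i-1)_+\le C\Delta_i/a$. With Lemma 2 this proves (11).

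Now let $Q\in\mathcal Q$. By (5), $N([0,t]\times\Gamma)-Ct$ is a $Q$-supermartingale. Optional stopping at the first jump after $t_i$ gives

$$\mathbb E_Q(N_i-1)_+\le C\Delta_i\,Q(N_i\ge1)\le C\Delta_i^2.$$

Hence $V(0,x)\le\mathrm{nEV@R}(J^{\hat u})\le v_0(x)+C(1+|x|)\delta$. This is (12) for $i=0$, and the same argument applies on $[t_i,T]$. □

### 5.4 The Hamilton–Jacobi–Bellman equation

Consider the equation

$$\min_{u\in U}\big\{c(t,x,u)+\mathcal R^uV(t,x)\big\}=0,\qquad V(T,\cdot)=\Psi.\tag{13}$$

Test functions are the $\varphi\in C^{1,2}$ with bounded derivatives. A continuous $V$ with $V(T,\cdot)=\Psi$ is a *viscosity solution* if $\min_u\{c+\mathcal R^u\varphi\}$ is nonnegative at every global maximum of $V-\varphi$ with $t<T$, and nonpositive at every such global minimum.

**Theorem 12.** *Under Assumption 4 the value function $V$ is a viscosity solution of (13).*

*Proof.* Continuity follows from (12) and Lemma 8. We use the argument of Barles and Souganidis (1991).

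Write (6) as $v_i=T_iv_{i+1}$. The operator $T_i$ is monotone and commutes with adding constants. For a test function $\varphi$, Taylor's formula and Lemma 7(i) give

$$\mathbb E\varphi(t_{i+1},X')=\varphi+\Delta_i\big(\partial_t\varphi+b\cdot D\varphi+\tfrac12\operatorname{tr}(\sigma\sigma^\top D^2\varphi)\big)+\sqrt{\Delta_i}\,\sigma^\top D\varphi\cdot\mathbb E\zeta+o(\Delta_i).$$

Here $X'$ is as in Lemma 7(iii), and the right side is evaluated at $(t_i,x)$. The remainder is uniform in $u$, in $\nu$ and in bounded $x$ as $h\to0$. Parts (ii) and (iii) of Lemma 7 then show

$$T_i\varphi(t_{i+1},\cdot)(x)-\varphi(t_i,x)=\Delta_i\min_u\{c+\mathcal R^u\varphi\}(t_i,x)+o(\Delta_i).\tag{14}$$

Let $V-\varphi$ have a global maximum at $(t,x)$ with $t<T$. For $a>0$ put

$$\varphi_a(s,y):=\varphi(s,y)+a\big(|s-t|^2+\sqrt{1+|y-x|^2}\big).$$

By (12), for small $h$ the function $v_i(y)-\varphi_a(t_i,y)$ attains its maximum over all $(i,y)$, and the maximum points converge to $(t,x)$. At such a point, monotonicity of $T_i$ makes the left side of (14) nonnegative for $\varphi_a$. Let $h\to0$ and then $a\to0$. Minima are treated symmetrically. □

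## 6 Optimality of the orders

Both terms in (11) arise from nesting alone. They occur without any control and with data that do not depend on time.

**Theorem 13.** *Let $T=1$, let $\beta>0$ be constant, and let $\mathcal P$ be the uniform partition with mesh $h=1/n$. There is $c_0>0$ such that the following holds for all large $n$.*

*(i) One fixed uncontrolled problem, driven by a Poisson process and satisfying Assumption 4 with $\varpi(t)=\sqrt t$, has $V^{\mathcal P}(0)-V(0,0)\ge c_0/\log(1/h)$.*

*(ii) There is an uncontrolled problem with $\Lambda=0$ and $V^{\mathcal P}(0)-V(0,0)\ge c_0\sqrt h$. It depends on $h$, but satisfies Assumption 4 with $\varpi(t)=\sqrt t$ and with $K$ independent of $h$.*

*Proof.* (i) Let $X$ be a Poisson process with rate one. Let $\bar\eta>1$ solve $\bar\eta\log\bar\eta-\bar\eta+1=\beta$, so that $g_\beta(0,1)=\bar\eta$. Choose $c(x):=-\bar\eta\,(1-|x-1|)_+$ and $\Psi(x):=\min\{(x-1)_+,1\}$. Then

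$$J=\int_0^1\mathbb 1_{X_{s-}=1}\,(\mathrm dX_s-\bar\eta\,\mathrm ds).$$

By (5), $X_t-\bar\eta t$ is a supermartingale under every $Q\in\mathcal Q$. Hence $V(0,0)\le0$.

We define $Q\in\mathcal Q^{\mathcal P}$ period by period. If $X_{t_i}\ge1$, we use the intensity $\bar\eta$, and the period contributes zero to $\mathbb E_QJ$. If $X_{t_i}=0$, we use

$$(1-\kappa)P+\kappa\,P(\,\cdot\mid N_i=2),\qquad\kappa:=\frac{\beta h}{\log(2e^h/h^2)}.$$

By convexity its entropy is at most $-\kappa\log P(N_i=2)=\beta h$. Such a period contributes at least $\kappa-\bar\eta h(h+\kappa)$. For small $h$ we have $\kappa\le h/2$ and $Q(X_{t_i}=0)=((1-\kappa)e^{-h})^i\ge e^{-2}$. Thus $V^{\mathcal P}(0)\ge e^{-2}(\kappa/h-2\bar\eta h)$, which proves (i).

(ii) Take $d=m=2$, $b=c=0$, $\Psi(x)=x_2$ and $\sigma(x)=\operatorname{diag}\big(1,\sqrt h\sin(2x_1/\sqrt h)\big)$. With $S_t:=\sin(2W^1_t/\sqrt h)$ we have $J=\sqrt h\int_0^1S_t\,\mathrm dW^2_t$. Put $k:=\sqrt{2\beta}$.

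For $Q\in\mathcal Q$, the drift of $W$ is bounded by $k$ in view of (5). So $\mathbb E_QJ\le k\sqrt h\,\mathbb E_Q\int_0^1|S_t|\,\mathrm dt$. Let $\psi$ be periodic with $\psi''=|\sin|-2/\pi$. Itô's formula for $\psi(2W^1_t/\sqrt h)$ shows that $\mathbb E_Q\int_0^1|S_t|\,\mathrm dt=2/\pi+O(\sqrt h)$. Therefore $V(0,0)\le\frac2\pi k\sqrt h+O(h)$.

Now let $Q$ correspond to the drift $(0,\frac43kS_t)$. Under $Q$ the process $W^1$ remains a Brownian motion, and

$$\mathbb E_Q[S_{t_i+s}^2\,|\,\mathcal F_{t_i}]=\tfrac12-\tfrac12\cos(4W^1_{t_i}/\sqrt h)\,e^{-8s/h}.$$

The integral over one period is at most $9h/16$, so the conditional entropy is at most $\beta h$. Hence $Q\in\mathcal Q^{\mathcal P}$ and

$$V^{\mathcal P}(0)\ge\tfrac43k\sqrt h\int_0^1\mathbb E_QS_t^2\,\mathrm dt\ge k\sqrt h\,\big(\tfrac23-\tfrac h{12}\big).$$

The assertion follows because $2/3>2/\pi$. □

## 7 Summary

The nested Entropic Value-at-Risk converges to the worst case over all models whose entropy grows no faster than the risk rate. Under Assumption 4 the associated control problem leads to the nonlocal equation (13).

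For data that are 1/2-Hölder in time, the worst-case order of convergence is $\sqrt h$ without jumps and $1/\log(1/h)$ with jumps. The logarithm is caused by repeated jumps within a period, and the recursion (6) removes it. The error bounds do not cover unbounded volatility or jumps of infinite activity, and we do not discuss uniqueness for (13).

## A Appendix

This appendix proves Proposition 10. We let the recursion follow the given control with a delay of order $h$. A Gaussian smoothing of $v_i$ absorbs the covariance that the recursion has not yet reproduced. All data are extended beyond $T$ by their values at $T$.

### A.1 Smoothing the recursion

Put $f_i(y):=\max_x\{v_i(x)-|x-y|^2/\delta\}$. This function is $L$-Lipschitz, $0\le f_i-v_i\le C\delta$, and $f_i+|\cdot|^2/\delta$ is convex. For $G\sim\mathcal N(0,R)$ with $R\ge hI$ let

$$F_i(y,R):=\mathbb Ef_i(y+G).$$

Gaussian integration by parts gives $|D_y^2F_i|\le C/\sqrt h$.

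Fix $i$ and a point $(s,\bar x,u)$ with coefficients $\bar b,\bar\sigma,\bar c,\bar j$. Write $\Delta=\Delta_i$ and

$$\bar w(e):=v_{i+1}(\bar x+\bar j(e))-v_{i+1}(\bar x),\qquad\chi(r):=\frac{\min\{r,r^2\}}\delta,$$

$$\varepsilon(y):=(1+|\bar x|)\,\delta\,\Big(1+\frac{|t_i-s|}h\Big)+\chi(|y-\bar x|).$$

Note that $r\le\delta+C\chi(r)$ and $\chi(r+r')\le4\chi(r)+4\chi(r')$.

**Lemma 14** (Shaking)**.** *Let $y\in\mathbb R^d$ and let $A\in\mathbb R^{d\times m}$ satisfy $|A|\le C_1\sqrt h$. There is $(\theta,\eta)\in\Theta(s)$ such that, with $\xi\sim\gamma$ and $Y':=y+\Delta(\bar b+\bar\sigma\theta)+\sqrt\Delta(\bar\sigma+A)\xi$,*

$$f_i(y)\le\Delta\bar c+\mathbb Ef_{i+1}(Y')+\Delta\int\bar w\eta\,\mathrm d\Lambda+C(1+C_1^2)\Delta\,\varepsilon(y).$$

*Proof.* Let $x$ attain $f_i(y)$ and put $p:=2(x-y)/\delta$. Then $|x-y|\le L\delta$ and $|p|\le2L$. Let $b,\sigma,c,j$ be the coefficients at $(t_i,x,u)$, and let $w(e):=v_{i+1}(x+j(e))-v_{i+1}(x)$. By Assumption 4, each of

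$$|b-\bar b|,\quad|c-\bar c|,\quad|\sigma-\bar\sigma|,\quad|\sigma-\bar\sigma|^2/\delta,\quad\sup|w-\bar w|,\quad(1+|x|)\delta,\quad\varpi(|t_i-s|)$$

is at most $C\varepsilon(y)$. Choose $(\theta,\eta)$ attaining $g(s,\bar\sigma^\top p,\bar w)$.

Let $\nu\in\mathcal N_i$ be coupled with $\xi$ as in Lemma 7(i), and put $X':=x+\Delta\bar b+\sqrt\Delta\,\sigma\zeta$. By Lemma 7, the expectation in (6) is at most $\mathbb E[v_{i+1}(X')+\bar w(e)]+C\Delta\varepsilon(y)$. Moreover $v_{i+1}(X')\le f_{i+1}(Y')+|X'-Y'|^2/\delta$. Expanding the square around $x-y$ gives

$$\frac{\mathbb E|X'-Y'|^2}\delta\le\frac{|x-y|^2}\delta+\sqrt\Delta\,\bar\sigma^\top p\cdot\mathbb E\zeta-\Delta\,\theta\cdot\bar\sigma^\top p+C(1+C_1^2)\Delta\varepsilon(y).$$

Lemma 7(ii) and (4) show that

$$\mathbb E\big[\sqrt\Delta\,\bar\sigma^\top p\cdot\zeta+\bar w(e)\big]\le\Delta\Big(\theta\cdot\bar\sigma^\top p+\int\bar w\eta\,\mathrm d\Lambda\Big)+C\Delta\varepsilon(y).$$

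Combine these bounds, take the supremum over $\nu$, and subtract $|x-y|^2/\delta$. □

The pair $(\theta,\eta)$ in Lemma 14 depends on $y$, which obstructs averaging. The next lemma pays for this dependence with the free matrix $A$.

**Lemma 15** (Averaging)**.** *Let $hI\le R\le C_2hI$. There is $(\vartheta,\hat\eta)\in\Theta(s)$, measurable in $(s,\bar x,u,y,R)$, with*

$$F_i(y,R)\le\Delta\bar c+F_{i+1}\big(y+\Delta(\bar b+\bar\sigma\vartheta),\,R+\Delta\bar\sigma\bar\sigma^\top\big)+\Delta\int\bar w\hat\eta\,\mathrm d\Lambda+C\Delta\,\varepsilon(y),$$

*where $C$ also depends on $C_2$.*

*Proof.* Let $f:=f_{i+1}(\cdot+\Delta\bar b)$. At points $x$ of differentiability, the function

$$\psi_x(v):=f(x+v)-f(x)-Df(x)\cdot v+|v|^2/\delta$$

is convex and nonnegative. Its supremum over $|v|\le r$ is thus at most $2^d$ times its average over $|v|\le2r$. The bound on $D^2_yF_{i+1}$ gives $\mathbb E\psi_{y'+G}(v)\le C|v|^2/\sqrt h$ for every $y'$. Hence

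$$\mathbb E\sup_{|v|\le r}\psi_{y'+G}(v)\le Cr^2/\sqrt h.\tag{15}$$

The function $q(x):=\Delta^{-1/2}\mathbb E[f(x+\sqrt\Delta\bar\sigma\xi)\,\xi]$ is Lipschitz. For almost every $x$, integration by parts and differentiation under the expectation give

$$q(x)=\bar\sigma^\top\mathbb E\,Df(x+\sqrt\Delta\bar\sigma\xi),\qquad Dq(x)^\top=\Delta^{-1/2}\mathbb E\big[Df(x+\sqrt\Delta\bar\sigma\xi)\,\xi^\top\big].$$

Apply Lemma 14 at $x$ with $A:=-C_1\sqrt h\,Dq(x)^\top/|Dq(x)|$, or with $A:=0$ if $Dq(x)=0$. Expand $f$ to first order around $x+\sqrt\Delta\bar\sigma\xi$. The increment $\Delta\bar\sigma\theta+\sqrt\Delta A\xi$ has norm at most $r(\xi):=C\Delta+C_1\sqrt{h\Delta}\,|\xi|$. We obtain

$$\begin{aligned}f_i(x)\le{}&\Delta\bar c+\mathbb Ef(x+\sqrt\Delta\bar\sigma\xi)+\Delta\,g(s,q(x),\bar w)-C_1\Delta\sqrt h\,|Dq(x)|\\&+\mathbb E\sup_{|v|\le r(\xi)}\psi_{x+\sqrt\Delta\bar\sigma\xi}(v)+C(1+C_1^2)\Delta\varepsilon(x).\end{aligned}$$

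Now average over $x=y+G$, with $G$ independent of $\xi$. Put $\bar q:=\mathbb Eq(y+G)$. Since $g$ is Lipschitz, Pisier's inequality gives

$$\mathbb E\,g(s,q(y+G),\bar w)\le g(s,\bar q,\bar w)+C\sqrt{C_2h}\;\mathbb E|Dq(y+G)|.$$

We choose $C_1:=C\sqrt{C_2}$ with this $C$, so that the terms containing $|Dq|$ cancel. By (15) the remainder contributes at most $C\Delta\sqrt h$, and $\mathbb E\varepsilon(y+G)\le C\varepsilon(y)$.

Finally, $\bar q=\bar\sigma^\top D_yF_{i+1}(y+\Delta\bar b,R+\Delta\bar\sigma\bar\sigma^\top)$. Let $(\vartheta,\hat\eta)$ attain $g(s,\bar q,\bar w)$. Moving the term $\Delta\vartheta\cdot\bar q$ into the argument of $F_{i+1}$ costs at most $C\Delta^2/\sqrt h\le C\Delta\delta$. □

### A.2 Proof of Proposition 10

Fix a control $u$ and extend it beyond $T$ by a constant. Here $X$ denotes the left continuous version of the state, and $b_s,\sigma_s,c_s,j_s$ are the coefficients at $(s,X_s,u_s)$. Write $X_s=x+\int_0^sb_r\,\mathrm dr+M_s$. Put

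$$d_*:=d^2+2d+4,\qquad\ell:=(d_*+1)h,\qquad s_i:=t_i+\ell,\qquad X^*:=\sup_{s\le s_n}|X_s|.$$

Let $\alpha_i:=1+C_0(T-t_i)$, where $C_0$ is fixed in Step 3.

*Step 1: the construction.* We define $\mathcal F_{s_i}$-measurable vectors $D_i$ inductively, starting from $D_0:=0$. Given $D_i$, we set for $s\in(s_i,s_{i+1}]$

$$p_s:=2\alpha_{i+1}D_i/\delta,\qquad w_s(e):=v_{i+1}(X_s+j_s(e))-v_{i+1}(X_s).$$

On $[0,s_0]$ we use $p_s:=0$, and $v_0$ in place of $v_{i+1}$. Let $(\theta_s,\eta_s)\in\Theta(s)$ attain $g_s:=g(s,\sigma_s^\top p_s,w_s)$, and collect

$$\phi_s:=\big(s,\ M_s,\ |M_s|^2,\ b_s,\ c_s,\ \sigma_s\sigma_s^\top,\ g_s\big)\in\mathbb R^{d_*}.$$

At time $s_i$ we select a measure $\mu_i$ on $[0,s_i]$ with mass $\ell$ and at most $d_*+1$ atoms, such that

$$\int\phi\,\mathrm d\mu_i=\int_0^{s_i}\phi_s\,\mathrm ds-\sum_{k<i}\Delta_k\phi_{\tau_k}.\tag{16}$$

Here $\tau_k$ denotes a heaviest atom of $\mu_k$. It has weight at least $h\ge\Delta_k$, so removing the weight $\Delta_k$ from it leaves a nonnegative measure $\mu_k^+$.

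Such a measure $\mu_i$ exists. Indeed, the right side of (16) is the integral of $\phi$ against a nonnegative measure of mass $\ell$. For $i=0$ this is Lebesgue measure on $[0,s_0]$. For $i\ge1$ it is $\mu_{i-1}^+$ plus Lebesgue measure on $(s_{i-1},s_i]$. Carathéodory's theorem reduces it to $d_*+1$ atoms.

The admissible atoms and weights form a product measurable set with nonempty sections, and $\mathcal F_{s_i}$ is complete. By the measurable choice theorem (Aumann (1969)) they can be selected $\mathcal F_{s_i}$-measurably.

Next define

$$Y_i:=X_{s_i}+D_i-\int b\,\mathrm d\mu_i,\qquad R_i:=(h+K^2\ell)I-\int\sigma\sigma^\top\mathrm d\mu_i,$$

so that $hI\le R_i\le ChI$. Apply Lemma 15 with $(s,\bar x,u)=(\tau_i,X_{\tau_i},u_{\tau_i})$ and $(y,R)=(Y_i,R_i)$. Denote the resulting objects by $\vartheta_i,\hat\eta_i,\bar w_i$. The induction closes with

$$D_{i+1}:=D_i+\Delta_i\sigma_{\tau_i}\vartheta_i-\int_{s_i}^{s_{i+1}}\sigma_s\theta_s\,\mathrm ds.$$

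Note that $|D_{i+1}-D_i|\le C\Delta_i$.

Let $Q$ be the Girsanov measure of $(\theta,\eta)$ on $\mathcal F_{s_n}$, and let $B:=W-\int\theta\,\mathrm ds$. The restriction of $Q$ to $\mathcal F_T$ belongs to $\mathcal Q$. Under $Q$ the process $M$ has bounded drift, volatility, jumps and jump intensity. In particular $\mathbb E_QX^*\le C(1+|x|)$.

*Step 2: the delay is small on average.* Put $a_i:=s_i-\tau_i+h$. The first coordinate of (16) for $i=n$ gives $\sum_i\Delta_i\tau_i\ge s_n^2/2-\ell s_n$, while $\sum_i\Delta_is_i\le s_n^2/2$. Thus $\sum_i\Delta_ia_i\le Ch$ on every path.

Let $S_i:=\int|M_{s_i}-M_s|^2\mu_i(\mathrm ds)$. The reduction to atoms preserves the mass and the integrals of $M$ and $|M|^2$. Therefore

$$S_{i+1}=\int|M_{s_{i+1}}-M_s|^2\mu_i^+(\mathrm ds)+\int_{s_i}^{s_{i+1}}|M_{s_{i+1}}-M_s|^2\mathrm ds.$$

Given $\mathcal F_{s_i}$, the mean and the second moment of $M_{s_{i+1}}-M_{s_i}$ are bounded by $C\Delta_i$. Also $\mathbb E_Q\sup|M|\le C$. Expanding the first square gives

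$$\mathbb E_QS_{i+1}\le\mathbb E_QS_i-\Delta_i\mathbb E_Q|M_{s_i}-M_{\tau_i}|^2+C\Delta_ih.$$

We sum over $i$ and use $\mathbb E_QS_0\le Ch$ and $S_n\ge0$. Together with the bound on the $a_i$, this yields

$$\sum_i\Delta_i\,\mathbb E_Q\varepsilon_i\le C(1+|x|)\delta,\qquad\text{where }\ \varepsilon_i:=(1+X^*)\frac{\delta a_i}h+\frac{|M_{s_i}-M_{\tau_i}|^2}\delta.\tag{17}$$

*Step 3: one period.* We have $|t_i-\tau_i|\le Ca_i$ and

$$|Y_i-X_{\tau_i}|\le|D_i|+C(1+X^*)a_i+|M_{s_i}-M_{\tau_i}|.$$

Hence the error $\varepsilon(Y_i)$ in Lemma 15 is at most $C(|D_i|^2/\delta+\varepsilon_i)$. For $s\in[s_i,s_{i+1}]$ consider

$$Y(s):=Y_i+\Delta_i(b_{\tau_i}+\sigma_{\tau_i}\vartheta_i)+\int_{s_i}^s\sigma\,\mathrm dB+\int_{s_i}^s\!\int j\,\mathrm dN,$$

$$R(s):=R_i+\Delta_i\sigma_{\tau_i}\sigma_{\tau_i}^\top-\int_{s_i}^s\sigma\sigma^\top\mathrm dr.$$

By (16) these processes end at $(Y_{i+1},R_{i+1})$. Moreover $hI\le R(s)\le ChI$ and $|Y(s-)-X_s|\le|D_i|+Ch(1+X^*)$.

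Since $\partial_RF_{i+1}=\frac12D_y^2F_{i+1}$, Itô's formula shows that $F_{i+1}(Y(s),R(s))$ is a $Q$-martingale plus the sum of its jumps. As $|F_{i+1}-v_{i+1}|\le C\delta$, a jump with mark $e$ is within $C(\delta+|Y(s-)-X_s|)$ of $w_s(e)$. Combining this with Lemma 15, we obtain

$$\begin{aligned}\mathbb E_QF_i(Y_i,R_i)\le\mathbb E_Q\Big[&F_{i+1}(Y_{i+1},R_{i+1})+\Delta_ic_{\tau_i}+\Delta_i\int\bar w_i\hat\eta_i\,\mathrm d\Lambda\\&-\int_{s_i}^{s_{i+1}}\!\!\int w_s\eta_s\,\mathrm d\Lambda\,\mathrm ds+C\Delta_i\Big(\frac{|D_i|^2}\delta+\varepsilon_i\Big)\Big].\end{aligned}\tag{18}$$

The constant in (18) does not depend on $C_0$, and we choose $C_0$ equal to it. With $p:=p_{s_{i+1}}$,

$$\frac{\alpha_{i+1}}\delta\big(|D_{i+1}|^2-|D_i|^2\big)\le\Delta_i\vartheta_i\cdot\sigma_{\tau_i}^\top p-\int_{s_i}^{s_{i+1}}\theta_s\cdot\sigma_s^\top p\,\mathrm ds+C\Delta_i\delta.$$

Put $\Phi_i:=F_i(Y_i,R_i)-\alpha_i|D_i|^2/\delta$. Adding the last two inequalities and using Lemma 5 gives

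$$\mathbb E_Q\Phi_i\le\mathbb E_Q\Big[\Phi_{i+1}+\Delta_ic_{\tau_i}+\Delta_i\,g(\tau_i,\sigma_{\tau_i}^\top p,\bar w_i)-\int_{s_i}^{s_{i+1}}g_s\,\mathrm ds+C\Delta_i\varepsilon_i\Big].$$

The sequences $\alpha_k$ and $D_k$ are bounded and Lipschitz in $t_k$, so $|p-p_{\tau_i}|\le Ca_i/\delta$. Lemma 8 gives $\sup|\bar w_i-w_{\tau_i}|\le C(1+X^*)\sqrt{a_i}$. Both bounds are at most $C\varepsilon_i$. We may therefore replace $g(\tau_i,\sigma_{\tau_i}^\top p,\bar w_i)$ by $g_{\tau_i}$.

*Step 4: summation.* By (16) and $|g_s|\le C/\delta$,

$$\sum_i\Delta_ig_{\tau_i}-\int_{s_0}^{s_n}g_s\,\mathrm ds=\int_0^{s_0}g_s\,\mathrm ds-\int g_s\,\mu_n(\mathrm ds)\le\frac{C\ell}\delta\le C\delta.$$

In the same way, $\sum_i\Delta_ic_{\tau_i}\le\int_0^Tc_s\,\mathrm ds+C\ell(1+X^*)$.

At the start, $Y_0=x+M_{s_0}$ and $D_0=0$, so that $\mathbb E_Q\Phi_0\ge v_0(x)-C\delta$. At the end, $L|D_n|-|D_n|^2/\delta\le C\delta$ gives

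$$\Phi_n\le\Psi(X_T)+L|X_{s_n}-X_T|+C\delta+C\ell(1+X^*),$$

where $\mathbb E_Q|X_{s_n}-X_T|\le C(1+|x|)\delta$. Summing the inequality of Step 3 and using (17), we arrive at

$$v_0(x)\le\mathbb E_QJ^u+C(1+|x|)\delta,$$

which is the assertion. □
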